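\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\Exp{\mathbb{E}}
\def\deq{\triangleq}
\def\Poi{{\rm Poi}}
\def\pen{{\rm pen}}
\def\im{\mathrm{i}}
\def\cX{\mathcal{X}}
\def\wh#1{\widehat{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Fishing Without a Penalty:\\ Maximum Likelihood Picks Its Own Whales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the shape of the maximum-likelihood estimate of Poisson flow rates from one reading of $M$ shared counters. The exact likelihood is a sum over all count vectors consistent with the reading, and it is neither log-concave nor log-convex. We show that it never exceeds the largest value of $\prod_i v_i^{v_i}e^{-v_i}/\Gamma(v_i+1)$ over the vertices $v$ of the polytope of nonnegative solutions. When these vertices are integral, as they are for every totally unimodular counter matrix, every maximizer is a vertex. Unpenalized maximum likelihood then returns an integer vector of packet counts with at most $M$ active flows. For an arbitrary fixed matrix, the estimate places only logarithmically many packets outside $M$ flows, and it recovers $k$ sufficiently large flows exactly if any $2k$ columns are independent. Exact sparsity can nevertheless fail: we construct binary matrices and readings for which every maximizer has $2^{\Omega(M)}$ active flows.
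\end{abstract}

\section{Introduction}

A router that carries many packet flows cannot afford a fast counter for each of them. A standard remedy is to let the flows share counters \cite{EV,CB}, so that the vector $X$ of packet counts is seen only through $Y=AX$ for a binary matrix $A$. Raginsky, Jafarpour, Willett and Calderbank \cite{RJWC} modeled the flows as independent Poisson processes, took $A$ from an expander graph, and gave two estimators of the rates. Their direct method recovers $X$ by $\ell_1$ minimization and divides by the elapsed time. Their second method maximizes a likelihood, with a penalty that favors a few large flows (``whales'') over many small ones (``minnows''). That likelihood treats the counters as independent. It is a surrogate, since two counters that share a flow are correlated; the journal version \cite{RJHMWC} distinguishes the two models. The surrogate depends on the rates only through their image under $A$, so without a penalty it cannot prefer a sparse explanation to a dense one.

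The exact likelihood has been studied in network tomography. For tables with observed row and column sums, Vanderbei and Iannone \cite{VI} showed that every vertex of the feasible polytope is a fixed point of the EM algorithm, and that one particular interior fixed point is a saddle. Vardi \cite{Vardi} treated general routing matrices and observed that the likelihood can peak on the boundary. Later work has developed sampling algorithms, for which total unimodularity is helpful \cite{Hazelton}, and moment methods for repeated readings \cite{LEM}. We know of no result that locates the global maximum, even for tables. In other models, maximum likelihood is known to produce sparsity unaided. Mixture models are one case \cite{PW}. The closest is Gaussian sparse Bayesian learning, where Wipf and Rao \cite{WR} deduced sparsity from the concavity of a log-determinant.

\subsection{Our contribution}

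We ask what the likelihood method of \cite{RJWC} returns if the exact likelihood is used and the penalty is dropped. The answer is that the exact likelihood carries a penalty of its own,
\begin{align}\label{eq:G}
G(x)\deq\sum_i g(x_i),\qquad g(s)\deq\log\frac{\Gamma(s+1)\,e^s}{s^s},
\end{align}
which charges nothing for an idle flow and about $\frac12\log(2\pi s)$ for a flow with $s$ packets.

Our main result, Theorem~\ref{thm:vertex}, bounds the likelihood by the maximum of $e^{-G}$ over the vertices of the feasible polytope, and identifies the cases of equality. It holds for every matrix and every reading, with no error term. For totally unimodular matrices it implies that every maximizer is a vertex, which settles the question for the tables of \cite{VI}. Unlike its Gaussian counterpart, this statement is false for local maximizers (Section~\ref{sec:example}). We then turn to general matrices, including expanders. Theorem~\ref{thm:recovery} gives exact recovery of large sparse flows, Theorem~\ref{thm:log} shows that the estimate is always nearly sparse, and Theorem~\ref{thm:exp} shows that ``nearly'' cannot be removed.

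The proof of the main bound combines two classical devices. One is to estimate a point probability by Fourier inversion and H\"older's inequality, as in Hal\'asz \cite{Halasz}. Applied directly, this loses a factor for every flow, because the Poisson characteristic function has a phase. The other is to take two independent copies and condition on their sum, as in the switching lemma \cite{GHS} and in doubling arguments for entropy \cite{GN}. Conditioning replaces the Poisson variables by fair coins, which have no phase. We do this at every dyadic scale, and the resulting bounds add up exactly to $G$.

\subsection{Notation}

For $\mu\in\R_+^N$, we let $\Poi_\mu(x)\deq\prod_i\mu_i^{x_i}e^{-\mu_i}/x_i!$ be the law of independent Poisson variables with means $\mu_i$, where $0^0=1$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and a random vector in its first argument stands for its law. Logarithms are natural. We write $\sigma_k(u)$ for the $\ell_1$ norm of $u$ after its $k$ largest entries in magnitude are removed. A set of indices is \emph{independent} if the corresponding columns of $A$ are linearly independent. An index set used as a subscript selects coordinates or columns.

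\section{Problem formulation}

There are $N$ independent Poisson flows with unknown rates $\lambda^\star\in\R_+^N$. After $n$ periods of length $\tau$, the packet counts $X_n$ have law $\Poi_{n\tau\lambda^\star}$, and the $M$ counters hold $Y_n=AX_n$. We allow any matrix whose columns $a_1,\ldots,a_N\in\Z_+^M$ are nonzero and distinct. A flow with a zero column would be invisible, and flows with equal columns can be merged. Like both estimators in \cite{RJWC}, ours uses only the current reading $Y_n$.

For a reading $y$, define the \emph{feasible polytope} and the \emph{fiber} by
\[
P_y\deq\{x\in\R_+^N:Ax=y\},\qquad F_y\deq P_y\cap\Z^N .
\]
We always assume $F_y\neq\varnothing$. Every $x\in P_y$ has $\|x\|_1\le\|y\|_1$, and $x$ is a vertex exactly when its support is independent. In terms of $\mu=n\tau\lambda$, the exact likelihood is
\[
L_y(\mu)\deq\sum_{x\in F_y}\Poi_\mu(x).
\]
It is continuous and vanishes at infinity, so it has a maximum on $\R_+^N$. We call any maximizer $\wh\mu$ an \emph{MLE}, and for $y=Y_n$ we put $\wh\lambda_n\deq\wh\mu/(n\tau)$. The goal is to describe $\wh\mu$.

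\section{Preliminaries}

\subsection{Local maximizers are feasible}

The following is the usual fixed-point equation of the EM algorithm \cite{VI,Vardi}.

\begin{proposition}\label{prop:em}
If $\mu$ is a local maximizer of $L_y$ with $L_y(\mu)>0$, and $X\sim\Poi_\mu$, then $\mu=\Exp[X\mid AX=y]$. In particular, $\mu\in P_y$.
\end{proposition}

\begin{IEEEproof}
For each $i$, either $\mu_i=0$ or $\partial_iL_y(\mu)=0$. Hence $0=\mu_i\partial_iL_y(\mu)=\sum_{x\in F_y}(x_i-\mu_i)\Poi_\mu(x)$.
\end{IEEEproof}

If all columns have the same sum, as in \cite{RJWC}, then $P_y$ is precisely the set of minimizers of $\|u\|_1$ subject to $Au=y$. It is also the set of maximizers of the unpenalized surrogate likelihood. Thus the MLE is one way of breaking the ties in the direct method, and it inherits that method's risk bound.

\subsection{A concave penalty}

The function $g$ in \eqref{eq:G} is continuous on $\R_+$, with $g(0)=0$ and $g(s)=\frac12\log(2\pi s)+o(1)$ as $s\to\infty$. Also $g''(s)=\sum_{j\ge1}(s+j)^{-2}-1/s<0$. So $g$ is strictly concave, increasing and subadditive. For $x\in\Z_+^N$,
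\begin{align}\label{eq:point}
\Poi_\mu(x)\le\Poi_x(x)=e^{-G(x)},
\end{align}
with equality only for $\mu=x$. We will need a second function, which agrees with $G$ at the vertices.

\begin{definition}
Let $t$ be uniform on $[-\pi,\pi]^M$. For $x\in\R_+^N$, put
\begin{align*}
\psi(x)&\deq-\log\Exp\prod_{i=1}^N|\cos(a_i\cdot t)|^{x_i},\\
\pen(x)&\deq\sum_{l=1}^\infty2^{-l}\psi(2^lx).
\end{align*}
\end{definition}

\noindent Restricting $t$ to a ball of radius $j^{-1/2}$ shows that $0\le\psi(jx)=O(\log j)$ as $j\to\infty$, so the series converges.

\begin{proposition}\label{prop:pen}
The functions $\psi$ and $\pen$ are strictly concave on $\R_+^N$. If $v\in\R_+^N$ has independent support, then $\pen(v)=G(v)$.
\end{proposition}

\begin{IEEEproof}
Concavity of $\psi$ is H\"older's inequality. Equality at a point strictly between $x$ and $x'\ne x$ would make $\sum_i(x_i-x_i')\log|\cos(a_i\cdot t)|$ constant almost everywhere. Among the $i$ with $x_i\ne x_i'$, choose one with $\|a_i\|_1$ smallest. Since
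\[
\log|\cos s|=-\log2+\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\cos(2js),
\]
and the columns are distinct and nonnegative, only the $i$th summand contributes at the nonzero frequency $2a_i$. The sum is therefore not constant. So $\psi$, and with it $\pen$, is strictly concave.

If $I$ is independent, the angles $a_i\cdot t \bmod 2\pi$, $i\in I$, are independent and uniform, because all nontrivial Fourier coefficients of their joint law vanish. For real $s\ge0$, Wallis' integral gives
\[
\frac1{2\pi}\int_{-\pi}^{\pi}|\cos\theta|^{2s}d\theta=\frac{\Gamma(2s+1)}{4^s\,\Gamma(s+1)^2}=e^{g(2s)-2g(s)}.
\]
Hence $\psi(2^lv)=2G(2^{l-1}v)-G(2^lv)$. The series for $\pen(v)$ telescopes to $G(v)-\lim_l2^{-l}G(2^lv)=G(v)$.
\end{IEEEproof}

\section{The penalty inside the likelihood}

\subsection{The vertex bound}

We first show that a random vector confined to one fiber must be far from every product of Poisson laws.

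\begin{theorem}\label{thm:entropy}
Let $X$ be any random element of $F_y$, and let $\mu\in\R_+^N$. Then
\[
D(X\|\Poi_\mu)\ge\Exp\,\pen(X),
\]
and the inequality is strict unless $X$ is deterministic.
\end{theorem}

\begin{IEEEproof}
We may assume that the left side is finite. Let $X^{(1)},X^{(2)},\ldots$ be independent copies of $X$, and put
\[
S_j\deq X^{(1)}+\cdots+X^{(j)},\qquad D_j\deq D(S_j\|\Poi_{j\mu}).
\]
The pair $(S_j,S_{2j}-S_j)$ has relative entropy $2D_j$ with respect to $\Poi_{j\mu}\otimes\Poi_{j\mu}$. Under that reference law, given that the two vectors sum to $z$, the first has law $B_z\deq\bigotimes_i{\rm Binomial}(z_i,\frac12)$. Let $Q_z$ be the conditional law of $S_j$ given $S_{2j}=z$. By the chain rule,
\begin{align}\label{eq:chain}
2D_j=D_{2j}+\Exp\,D(Q_{S_{2j}}\|B_{S_{2j}}).
\end{align}
Since $AS_j=jy$ and $AS_{2j}=2jy$, the law $Q_z$ is supported on $E_z\deq\{u:A(2u-z)=0\}$. Therefore $D(Q_z\|B_z)\ge-\log B_z(E_z)$. Under $B_z$, the coordinate $2u_i-z_i$ is a sum of $z_i$ independent fair signs, so Fourier inversion gives
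\[
B_z(E_z)=\Exp\prod_i\cos(a_i\cdot t)^{z_i}\le e^{-\psi(z)}.
\]
Thus \eqref{eq:chain} yields $D_j\ge\frac12D_{2j}+\frac12\Exp\,\psi(S_{2j})$. Iterating from $j=1$ and using $D_j\ge0$, we obtain
\[
D_1\ge\sum_{l\ge1}2^{-l}\,\Exp\,\psi(S_{2^l}).
\]
Finally, $S_j$ is the average of $jX^{(1)},\ldots,jX^{(j)}$. Concavity gives $\Exp\,\psi(S_j)\ge\Exp\,\psi(jX)$. For $j=2$ the inequality is strict unless $X^{(1)}=X^{(2)}$ almost surely.
\end{IEEEproof}

Let $G^*(y)$ be the minimum of $G$ over the vertices of $P_y$. By concavity it is also the minimum over all of $P_y$.

\begin{theorem}\label{thm:vertex}
For every $A$, every $y$ and every $\mu\in\R_+^N$,
\begin{align}\label{eq:main}
L_y(\mu)\le e^{-G^*(y)}=\max_{v\text{ vertex of }P_y}\ \prod_{i=1}^N\frac{v_i^{v_i}e^{-v_i}}{\Gamma(v_i+1)}.
\end{align}
Equality holds if and only if $\mu$ is an integer vertex of $P_y$ with $G(\mu)=G^*(y)$.
\end{theorem}

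\begin{IEEEproof}
By Proposition~\ref{prop:pen}, the minimum of $\pen$ over $P_y$ is attained only at vertices, and it equals $G^*(y)$. Suppose that $L_y(\mu)>0$, and let $X$ have the law $\Poi_\mu$ conditioned on $F_y$. By Theorem~\ref{thm:entropy},
\[
-\log L_y(\mu)=D(X\|\Poi_\mu)\ge\Exp\,\pen(X)\ge G^*(y).
\]
If equality holds throughout, then $X$ is a constant $x\in F_y$ with $\pen(x)=G^*(y)$. So $x$ is a vertex, and $\Poi_\mu(x)=L_y(\mu)=e^{-G(x)}$. By \eqref{eq:point}, $\mu=x$. Conversely, an integer vertex $v$ with $G(v)=G^*(y)$ has $L_y(v)\ge\Poi_v(v)=e^{-G^*(y)}$.
\end{IEEEproof}

\begin{corollary}\label{cor:integral}
Suppose that all vertices of $P_y$ are integral. Then the MLEs are exactly the vertices that minimize $G$. In particular, every MLE is an integer vector with at most ${\rm rank}\,A$ nonzero entries.
\end{corollary}

The hypothesis holds for every $y$ if $A$ is totally unimodular \cite[Ch.~19]{Schrijver}. One example is an architecture with two banks of counters, in which each flow increments one counter in each bank. The flows are then the edges of a bipartite graph, and the active flows of an MLE form a forest. For a general $A$, Cramer's rule shows that the hypothesis holds whenever every nonzero minor of $A$ divides every entry of $y$.

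In these cases, maximizing the likelihood over the rates gives the same answer as maximizing jointly over the rates and the hidden counts. For fixed $\lambda$, the quantity being minimized is
\[
G(n\tau\lambda)=\tfrac12\|\lambda\|_0\log(n\tau)+O(1),
\]
where $\|\lambda\|_0$ counts the nonzero entries. This has the same form as the penalty imposed in \cite{RJWC}.

\subsection{Recovering the whales}

The equality case of Theorem~\ref{thm:vertex} needs only the best vertex to be integral. That is automatic when the best vertex is the true count vector.

\begin{theorem}\label{thm:recovery}
Suppose that every set of at most $2k$ indices is independent. There is a constant $C=C(A,k)$ with the following property. If $x\in\Z_+^N$ has at most $k$ nonzero entries, each at least $C$, then $x$ is the unique MLE for $y=Ax$.
\end{theorem}

\begin{IEEEproof}
We use the null-space argument for concave penalties \cite{GrN}. By compactness, there is $c>0$ such that every nonzero $u\in\ker A$ has at least $2k+1$ entries of magnitude at least $c\|u\|_\infty$. Choose $C$ so that $(k+1)g(cs)>kg(s)$ for all $s\ge C$.

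The point $x$ is a vertex. Let $v$ be another vertex, and put $u=v-x$. The support of $v$ cannot contain that of $x$, for then $u$ would be a nonzero kernel vector with independent support. Hence $s\deq\|u\|_\infty\ge C$. At least $k+1$ indices outside the support of $x$ have $v_i\ge cs$. On the support of $x$, subadditivity gives $g(v_i)\ge g(x_i)-g(s)$. Therefore
\[
G(v)-G(x)\ge(k+1)g(cs)-kg(s)>0,
\]
and Theorem~\ref{thm:vertex} applies.
\end{IEEEproof}

So if $\lambda^\star$ is $k$-sparse, then almost surely $\wh\lambda_n=X_n/(n\tau)$ for all large $n$. This is the estimate that a dedicated counter for every flow would give. For $2\le k\le N/4$, binary matrices satisfying the hypothesis exist with $O(k+k\log(N/k)/\log k)$ rows \cite{BM}. When $N$ is polynomial in $k$, that is $O(k)$ counters, against the $O(k\log(N/k))$ used in \cite{RJWC}. The guarantees of \cite{RJWC}, however, also tolerate minnows, and Theorem~\ref{thm:recovery} does not.

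\section{Polytopes with fractional vertices}

For an expander matrix and a general reading, the best vertex need not be integral. We show that Corollary~\ref{cor:integral} then survives approximately, but that for general binary matrices it does not survive exactly.

\subsection{The estimate is always nearly sparse}

\begin{theorem}\label{thm:log}
For every $A$ there is a constant $C_A$ with the following property. For every $y$ and every local maximizer $\mu$ of $L_y$ with $L_y(\mu)>0$, the set
\[
\{i:\mu_i>C_A\log(2+\|y\|_1)\}
\]
is independent. Consequently, whatever the true rates are,
\[
\sigma_M(\wh\lambda_n)\le\frac{NC_A\log(2+\|Y_n\|_1)}{n\tau}.
\]
\end{theorem}

\begin{IEEEproof}
(1) \emph{A direction of ascent.} If the first assertion fails, there are a dependent set $B_0$ and a sequence of pairs $(y,\mu)$ along which $\min_{i\in B_0}\mu_i/\log(2+\|y\|_1)\to\infty$. Pass to a subsequence along which the ordering of the coordinates of $\mu$ is fixed, those in a set $B\supseteq B_0$ tend to infinity, and those in $S\deq B^c$ stay bounded. All limits below are along this subsequence, and $c,C$ denote positive constants that do not vary along it.

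Scan $B$ in decreasing order of $\mu_i$, keeping each column that is not spanned by its predecessors. Let $J$ be the set kept, let $r=|J|$, and let $i_0$ be the first index discarded. Then $\mu_{i_0}\ge\min_{B_0}\mu_i$, and
\[
a_{i_0}=\sum_{j\in J}\gamma_ja_j,
\]
where the $\gamma_j$ are rational and $\mu_j\ge\mu_{i_0}$ whenever $\gamma_j\ne0$. Define $h$ by $h_{i_0}=1$, $h_j=-\gamma_j$ for $j\in J$, and $h_i=0$ otherwise. We will show that eventually $\partial_h^2L_y(\mu)>0$. Since $\mu$ is positive on the support of $h$, this contradicts local maximality.

(2) \emph{Fourier representation.} Identify the lattice generated by $\{a_i:i\in B\}$ with $\Z^r$, and its span with $\R^r$. Call $z\in\Z_+^S$ \emph{admissible} if $y-A_Sz$ lies in this lattice. For such $z$, Proposition~\ref{prop:em} gives
\[
\xi_z\deq y-A_Sz-A_B\mu_B=A_S(\mu_S-z).
\]
Conditioning on the counts in $S$ and inverting the characteristic function of the rest, we get
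\begin{align}\label{eq:second}
\partial_h^2L_y(\mu)=\sum_{z\text{ admissible}}\Poi_{\mu_S}(z)\,I(\xi_z),
\end{align}
where
\begin{align*}
I(\xi)&\deq(2\pi)^{-r}\int_{[-\pi,\pi]^r}\varphi(t)H(t)^2e^{-\im\xi\cdot t}\,dt,\\
\varphi(t)&\deq\exp\sum_{i\in B}\mu_i(e^{\im a_i\cdot t}-1-\im a_i\cdot t),\\
H(t)&\deq\sum_{i\in B}h_i(e^{\im a_i\cdot t}-1).
\end{align*}
The admissible vectors have total $\Poi_{\mu_S}$-mass at least $c$. Indeed, by Proposition~\ref{prop:em}, the conditional law of the counts in $S$ given the reading has the bounded mean $\mu_S$. So some $z$ from a fixed finite set has conditional probability at least some constant $c'>0$. This $z$ is admissible, and $\mu_i\ge c'$ whenever $z_i\ge1$. Hence $\Poi_{\mu_S}(z)\ge c$.

We will find $W>0$, varying along the sequence, such that $|I(\xi)|\le CW$ for all $\xi$, and $I(\xi)=(1+o(1))W$ uniformly for bounded $\xi$. The laws $\Poi_{\mu_S}$ are tight, so \eqref{eq:second} will then be at least $(c-o(1))W$, as required.

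(3) \emph{The main term.} Use the coordinates $s_j=a_j\cdot t$ and $u_j=\sqrt{\mu_j}\,s_j$, $j\in J$. Each column in $B$ is spanned by columns in $J$ whose means are no smaller, so
\[
\|u\|_2^2\le\Sigma(t)\deq\sum_{i\in B}\mu_i(a_i\cdot t)^2\le C\|u\|_2^2 .
\]
In these coordinates,
\begin{align}\label{eq:H}
H=e^{\im\sum_j\gamma_js_j}-1-\sum_j\gamma_j(e^{\im s_j}-1).
\end{align}
Its Taylor series begins with $-Q$, where $Q=\sum_{j\le l}q_{jl}s_js_l$ has $q_{jl}=\gamma_j\gamma_l$ for $j<l$ and $q_{jj}=(\gamma_j^2-\gamma_j)/2$. We have $Q\ne0$, because $a_{i_0}$ is neither zero nor another column. Every higher monomial of \eqref{eq:H} is divisible by a monomial of $Q$. For mixed monomials this is clear. The coefficient of $s_j^p$ is a multiple of $\gamma_j^p-\gamma_j$, which vanishes if $q_{jj}=0$. Hence, for bounded $s$,
\begin{align}\label{eq:taylor}
|H+Q|\le C\|s\|_2R(s),\quad R(s)\deq\sum_{j\le l}|q_{jl}s_js_l|.
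\end{align}
Put $V\deq\prod_{j\in J}\mu_j^{-1/2}$ and $\omega^2\deq\sum_{j\le l}q_{jl}^2/(\mu_j\mu_l)$. Then $\omega^2\ge c\|y\|_1^{-2}$ and $R\le C\omega\|u\|_2^2$. Moreover, $Q/\omega$ is a quadratic form in $u$ whose coefficient vector has unit length. It follows that
\[
W\deq(2\pi)^{-r}\int_{\R^r}e^{-\Sigma(t)/2}Q^2\,dt
\]
lies between $cV\omega^2$ and $CV\omega^2$.

(4) \emph{Near the origin.} Fix a ball $U\subset[-\pi,\pi]^r$ about $0$ on which $|a_i\cdot t|\le\pi$ for all $i\in B$. On $U$,
\[
|\varphi|\,|H|^2/\omega^2\le Ce^{-c\|u\|_2^2}\|u\|_2^4 .
\]
For bounded $u$ and $\xi$ we have, uniformly, $t\to0$, $e^{-\im\xi\cdot t}\to1$ and $\varphi=e^{-\Sigma/2}+o(1)$, and \eqref{eq:taylor} gives $H^2=Q^2+o(\omega^2)$. Changing variables to $u$ and using dominated convergence, we see that $U$ contributes $W+o(V\omega^2)$ to $I(\xi)$ for bounded $\xi$. It contributes $O(V\omega^2)$ for all $\xi$.

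(5) \emph{Away from the origin.} Now let $s_j\in[-\pi,\pi]$ denote $a_j\cdot t$ reduced modulo $2\pi$, also for $j=i_0$. On $[-\pi,\pi]^r\setminus U$ we have three uniform bounds:
\begin{align*}
|\varphi|^{1/3}&=o(1),\\
|\varphi|^{1/3}&\le\exp\Big(-c\sum_{j\in J}\mu_js_j^2\Big),\\
|\varphi|^{1/3}|H|^2&\le CR(s)^2+o(\omega^2).
\end{align*}
The first holds because the columns in $B$ generate $\Z^r$, so that $\sum_{i\in B}(1-\cos a_i\cdot t)\ge c$ outside $U$. The second follows from $1-\cos s_j\ge cs_j^2$. For the third, suppose first that $s_{i_0}$ and all $s_j$ with $\gamma_j\ne0$ are smaller in magnitude than a suitable constant. Clearing the denominators of the $\gamma_j$ then shows that $s_{i_0}=\sum_j\gamma_js_j$, so \eqref{eq:H} and \eqref{eq:taylor} apply and $|H|\le CR(s)$. Otherwise $|\varphi|^{1/3}\le e^{-c\mu_{i_0}}=o(\|y\|_1^{-2})$, while $H$ is bounded.

For uniform $t$, the angles $s_j$, $j\in J$, are independent and uniform. Multiplying the three bounds and integrating, we find that this region contributes $o(V\omega^2)$. This proves the claims made about $I$ in step (2).
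\end{IEEEproof}

\subsection{The support can be exponentially large}

Every fiber of a binary matrix contains a point with $O(M\log M)$ nonzero entries \cite{ES}. One might expect the MLE to be about as sparse. In fact the trivial bound of $2^M$ distinct columns is correct up to the constant in the exponent.

\begin{theorem}\label{thm:exp}
For every $m\ge2$ there are a binary matrix with $O(m)$ rows and distinct nonzero columns, and a reading $y$, such that every MLE has at least $2^m$ nonzero entries.
\end{theorem}

The reading will certify that two packets came from different members of a family of $2^m$ flows, while favoring no particular pair. As in the Motzkin--Straus theorem \cite{MS}, the best rates are then spread over the whole family. To keep the certificate neutral we split its bits into random shares, as in private circuits \cite{ISW}.

\begin{IEEEproof}
(1) \emph{A system with parity conditions.} For $p>0$ put $\delta(p)\deq p-1-\log p$. Fix an absolute constant $K$, a positive multiple of $4$, such that
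\begin{align}\label{eq:K}
p^8-1-8(p-1)\le K(e^{\delta(p)}-1)\quad\text{for all }p>0.
\end{align}
This is possible because the ratio of the left side to $e^{\delta(p)}-1$ has finite limits at $0$, $1$ and $\infty$.

Take one \emph{selector} flow for each $w\in\F_2^m$, and require $\sum_wx_w=2$. Put $z\deq\sum_wx_ww\in\F_2^m$. Then $z\neq0$ exactly when the two packets belong to different selectors.

Take also $4m$ \emph{blocks}, indexed by $(j,s,t)$ with $1\le j\le m$ and $s,t\in\{0,1\}$. A block consists of $K$ flows, labeled by $\F_2\times\F_2\times\{1,\ldots,K/4\}$. Require its counts to be odd and to sum to $K+2$. Then one count is $3$ and the others are $1$. Call the label of that flow the \emph{state} of the block, and write its first two entries as $\alpha_{jst},\beta_{jst}$. Finally, require over $\F_2$ that
\begin{equation}\label{eq:parity}
\begin{gathered}
\alpha_{js0}=\alpha_{js1},\qquad\beta_{j0t}=\beta_{j1t},\\
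\alpha_{j00}+\alpha_{j10}=z_j,\qquad\sum_{j,s,t}\alpha_{jst}\beta_{jst}=1 .
\end{gathered}
\end{equation}
Let $\cX$ be the finite set of count vectors that meet all these requirements.

The first three conditions in \eqref{eq:parity} say that $\alpha_{jst}=\alpha_j+sz_j$ and $\beta_{jst}=\beta_j+tr_j$ for some $\alpha,\beta,r\in\F_2^m$. The last one then reads $z\cdot r=1$. So there is no solution for $z=0$, and each $z\ne0$ admits the same number $\kappa$ of assignments of states. If one of these assignments is drawn uniformly, then for each fixed $(s,t)$ the states of the $m$ blocks $(j,s,t)$ are independent and uniform.

(2) \emph{Maximizing $L_0(\mu)\deq\Poi_\mu(\cX)$.} For a block with means $\rho_1,\ldots,\rho_K$, the count pattern with state $k$ has probability
\[
f(k)=\frac{\rho_k^2}{6}\prod_{l=1}^K\rho_le^{-\rho_l}.
\]
Let $f^*\deq\max_{\rho>0}\rho^{K+2}e^{-K\rho}/6$. We claim that $\|f\|_4\le f^*$, where the norm is taken for the uniform law on states. We may assume that all $\rho_l>0$. Write $\rho_l=\rho p_l$, where the $p_l$ have average $1$, and put $\Delta\deq\sum_l\delta(p_l)=-\sum_l\log p_l\ge0$. Averaging \eqref{eq:K} gives
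\[
\frac1K\sum_lp_l^8\le1+\sum_l(e^{\delta(p_l)}-1)\le e^\Delta .
\]
Hence $\|f\|_4\le f^*e^{-\Delta}e^{\Delta/4}\le f^*$. Equal means, suitably chosen, give $f\equiv f^*$.

Apply H\"older's inequality to the four groups of blocks with a common $(s,t)$, and use independence within each group. For every $z\ne0$, the permitted block patterns have total probability at most $\kappa(f^*)^{4m}$. Equality holds for all such $z$ at once when $f\equiv f^*$ in every block. Maximizing $L_0$ over the block means therefore leaves
\[
\kappa(f^*)^{4m}\,e^{-\sum_w\mu_w}\sum_{\{w,w'\}:\,w\ne w'}\mu_w\mu_{w'} .
\]
If at most $p$ selectors may have positive mean, where $p\le2^m$, the maximum of this expression is $2e^{-2}\kappa(f^*)^{4m}(1-1/p)$. So there is $\eta>0$ such that
\begin{align}\label{eq:gap}
L_0(\mu)\le(1-\eta)\max L_0\quad\text{if some }\mu_w=0 .
\end{align}

(3) \emph{Replacing parities by counters.} Let $\ell$ be a sum of distinct unknowns. The condition $\ell\equiv c\pmod2$ holds exactly when
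\[
\ell+\zeta+\zeta'=c,\qquad\zeta+\zeta''=0,\qquad\zeta'+\zeta''=0
\]
is solvable in new integer unknowns, and the solution is then unique. Apply this first, with $c=1$, to each requirement that a count $x_k$ be odd. The resulting $\zeta=(1-x_k)/2$ is minus the indicator that $k$ is the state of its block. Any $\F_2$-valued function of a state is a sum of such indicators. Each condition in \eqref{eq:parity} is therefore a parity condition on a sum of distinct selector counts and unknowns $\zeta$, and we replace it in the same way.

We now have $O(m)$ linear equations with binary coefficients. The columns are nonzero and distinct: the selectors differ in the rows for the $z_j$, each block flow has its own parity row, and each new unknown is identified by its pattern in the last two rows of its own triple.

Turn each of the new unknowns, say $T$ in number, into a flow by adding a large integer $b$ to it and adjusting the right-hand sides. This defines $A$ and $y$. For large $b$ the fiber is $\{(x,b\mathbf 1+\zeta(x)):x\in\cX\}$, where $\zeta(x)\in\Z^T$ does not depend on $b$. For a fixed integer $\zeta$, both $\max_\nu\Poi_\nu(b+\zeta)$ and $\Poi_b(b+\zeta)$ equal $(1+o(1))e^{-g(b)}$ as $b\to\infty$. Writing $\nu$ for the means of the new flows, we get
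\[
\max_\nu L_y(\mu,\nu)=(1+o(1))\,e^{-Tg(b)}L_0(\mu),
\]
uniformly in $\mu$. By \eqref{eq:gap}, once $b$ is large, every MLE has $\mu_w>0$ for all $2^m$ selectors.
\end{IEEEproof}

\section{A worked example}\label{sec:example}

Take two banks of four counters, with one flow for each of the $16$ pairs, and suppose that every counter reads $2$. Then $P_y$ consists of the nonnegative $4\times4$ tables with all margins equal to $2$, and its vertices are the doubled permutation matrices. The direct method and the unpenalized surrogate likelihood rate all these tables equally. The exact likelihood takes the following values.

\begin{center}
\begin{tabular}{lc}
\hline
$\mu$ & $e^8L_y(\mu)$\\
\hline
every entry $1/2$ & $315/512$\\
$1$ on the edges of an $8$-cycle, $0$ elsewhere & $9/8$\\
a doubled permutation matrix & $16$\\
\hline
\end{tabular}
\end{center}

\noindent By Corollary~\ref{cor:integral}, the $24$ vertices are the only MLEs.

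The second table is the midpoint of two vertices, yet it is a strict local maximizer. To see this, let $u$ alternate between $+1$ and $-1$ around the cycle. Given the reading, $X=\mu+tu$, where $t=-1,0,1$ with weights $\frac1{16},1,\frac1{16}$. Thus $\Exp\,t=0$ and $\Exp\,t^2=\frac19$. As a function of the logarithms of the eight positive means, $\log L_y$ has gradient zero and Hessian $\frac19uu^{\sf T}-I$. This is negative definite, because $\|u\|_2^2=8$.

Each of the other eight flows joins two counters at distance three on the cycle. If one packet is assigned to it, the remaining counts can be completed on the cycle in two ways, with weights $\frac14$ and $\frac12$. The partial derivative of $\log L_y$ in its mean is therefore $\frac{3/4}{9/8}-1=-\frac13<0$.

Local optimality conditions thus cannot prove Corollary~\ref{cor:integral}, and a local search for the MLE can stop at a point that is not a vertex.

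\section{Conclusions}

The dependence between shared counters acts as a sparsity penalty, and the penalty can be written down exactly. When the feasible polytope is integral, the exact MLE is the vertex that minimizes $G$. For every fixed matrix it reports at most $M$ whales, and the other flows together receive a number of packets logarithmic in the total. For some binary matrices those few packets are spread over exponentially many flows. None of these statements assumes that the true rates are sparse, so a sparse MLE is not in itself evidence of sparse traffic.

Several questions remain. The constants in Theorems~\ref{thm:recovery} and~\ref{thm:log} come from compactness arguments, and we have not bounded them for expanders. The matrices of Theorem~\ref{thm:exp} are not left-regular, so a polynomial bound on the support may still hold for the matrices of \cite{RJWC}. Finally, we have used a single reading. Earlier readings carry further information \cite{Vardi,LEM}, and it would be useful to know how the support of the MLE grows as they are included.

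\begin{thebibliography}{99}

\bibitem{EV} C. Estan and G. Varghese, ``New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice,'' \emph{ACM Trans. Comput. Syst.}, vol.~21, 2003.

\bibitem{CB} Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani, ``Counter Braids: A novel counter architecture for per-flow measurement,'' in \emph{Proc. ACM SIGMETRICS}, 2008.

\bibitem{RJWC} M. Raginsky, S. Jafarpour, R. Willett, and R. Calderbank, ``Fishing in Poisson streams: Focusing on the whales, ignoring the minnows,'' arXiv:1003.2836, 2010.

\bibitem{RJHMWC} M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett, and R. Calderbank, ``Performance bounds for expander-based compressed sensing in Poisson noise,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.

\bibitem{VI} R. J. Vanderbei and J. Iannone, ``An EM approach to OD matrix estimation,'' Tech. Rep. SOR-94-04, Princeton University, 1994.

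\bibitem{Vardi} Y. Vardi, ``Network tomography: Estimating source-destination traffic intensities from link data,'' \emph{J. Amer. Statist. Assoc.}, vol.~91, 1996.

\bibitem{Hazelton} M. L. Hazelton, ``Network tomography for integer-valued traffic,'' \emph{Ann. Appl. Stat.}, vol.~9, pp.~474--506, 2015.

\bibitem{LEM} H. Lev-Ari, Y. Ephraim, and B. L. Mark, ``Traffic rate network tomography with higher-order cumulants,'' arXiv:2012.07224, 2020.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Self-regularizing property of nonparametric maximum likelihood estimator in mixture models,'' arXiv:2008.08244, 2020.

\bibitem{WR} D. P. Wipf and B. D. Rao, ``Sparse Bayesian learning for basis selection,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.

\bibitem{Halasz} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, 1977.

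\bibitem{GHS} R. B. Griffiths, C. A. Hurst, and S. Sherman, ``Concavity of magnetization of an Ising ferromagnet in a positive external field,'' \emph{J. Math. Phys.}, vol.~11, 1970.

\bibitem{GN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{GrN} R. Gribonval and M. Nielsen, ``Highly sparse representations from dictionaries are unique and independent of the sparseness measure,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~22, 2007.

\bibitem{BM} N. H. Bshouty and H. Mazzawi, ``On parity check $(0,1)$-matrix over $\Z_p$,'' in \emph{Proc. ACM-SIAM SODA}, 2011.

\bibitem{ES} F. Eisenbrand and G. Shmonin, ``Carath\'eodory bounds for integer cones,'' \emph{Oper. Res. Lett.}, vol.~34, 2006.

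\bibitem{MS} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.

\bibitem{ISW} Y. Ishai, A. Sahai, and D. Wagner, ``Private circuits: Securing hardware against probing attacks,'' in \emph{Proc. CRYPTO}, 2003.

\end{thebibliography}

\end{document}
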